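# Three Layers Square the Width of ReLU Networks in Kernel Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bietti and Bach (2021) showed that the tangent kernels of infinitely wide ReLU networks have the same eigenvalue decay at every depth. We ask how far this equivalence extends to networks with finitely many neurons. On the sphere in any fixed dimension $d\ge3$, we show that a three-layer network of width $m$, linearized at a standard random initialization, approximates almost all polynomials of degree up to $m^{2/(d-1)-\varepsilon}$. Two-layer networks stop at degree $m^{1/(d-1)+\varepsilon}$, even when all their weights are optimized. Depth therefore saves quadratically many neurons within the kernel regime. This exponent is optimal among linearized networks of any depth and among fully trained networks of any fixed depth. A polynomial separation persists on the unit ball of the RKHS of the two-layer tangent kernel itself.

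## 1 Introduction

The classical evidence for the benefit of depth consists of functions that deep networks represent with far fewer neurons than shallow ones (Eldan and Shamir, 2016; Telgarsky, 2016). The weights in these constructions are designed for the target. In the kernel or *lazy* regime, the weights are random and the network is replaced by its linearization, so that fitting is a least-squares problem (Jacot et al., 2018; Chizat et al., 2019).

For infinitely wide ReLU networks, Bietti and Bach (2021) proved that depth does not change the reproducing kernel Hilbert space (RKHS) of this model, apart from a parity constraint. In a paragraph on finitely many neurons, they deduce that shallow random features approximate the deep kernels optimally. That argument counts features. A linearized three-layer network with $2m$ neurons has about $m^2$ features, which leaves room for a gain. However, these features are strongly dependent, and in fixed dimension all their singularities lie on just $2m$ hypersurfaces. On the circle they span only $O(m)$ dimensions.

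We show that the circle is the only exception. For $d\ge3$, these features capture almost all of the first $m^{2-\varepsilon}$ spherical harmonics. This gives sharp approximation exponents for Gaussian targets, and a separation from fully trained two-layer networks on the shallow RKHS.

**Related work.** The equality of deep and shallow RKHSs was also proved by Chen and Xu (2021), and extended to other activations by Holzmüller and Schölpple (2026). Di Lillo et al. (2024) study how depth redistributes the spectrum at infinite width. At finite width, approximation by linearized *two-layer* networks is well understood (Bach, 2017a,b; Ghorbani et al., 2021; Liu et al., 2025; Mao and Xu, 2025). Quadratic savings in neurons are known for deep networks with designed weights (Shen et al., 2020; Vershynin, 2020).

The closest result is due to Bombari et al. (2022), who show that the tangent kernel matrix on $N$ samples is well conditioned with about $\sqrt N$ neurons. They require smooth activations and widths of order at most the input dimension, which must therefore grow. For ReLU, Nguyen et al. (2021) use a layer with about $N$ neurons. Both works concern interpolation of finite data. Here the dimension is fixed, and the error is measured on the whole sphere.

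## 2 Review of Approximation with Linearized Networks

### 2.1 Tangent spaces of finite networks

Let $\sigma(z)=\max(z,0)$ and $\sigma_w(x)=\sigma(w^\top x)$. We consider the three-layer network
$$F(x)=\sum_{i=1}^m v_i\,\sigma(\xi_i^\top\varphi(x)),\qquad \varphi(x)=\sqrt{2/m}\,\big(\sigma_{w_j}(x)\big)_{j\le m},\qquad x\in\mathbb S^{d-1},$$
where all entries of $v_i,\xi_i,w_j$ are independent standard Gaussians. Its *tangent space* $\mathcal T_m$ is the span of the derivatives of $F$ with respect to the weights. This is the RKHS of the finite-width neural tangent kernel (NTK). Differentiating in $\xi_{ij}$ shows that it contains the products
$$H_i\,\sigma_{w_j},\qquad H_i(x)=\mathbf 1\{\xi_i^\top\varphi(x)>0\},\qquad i,j\le m.$$
We call the $H_i$ *gates*.

We compare $\mathcal T_m$ with the class $\mathcal N_m$ of all functions $\sum_{j\le m}(a_j^\top x+c_j)\mathbf 1\{w_j^\top x+b_j>0\}$ with arbitrary parameters. It contains all two-layer ReLU networks of width $m$, as well as their tangent spaces.

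### 2.2 Function spaces and targets

Norms and distances are those of $L^2(\tau)$, where $\tau$ is the uniform probability measure on the sphere. Let $f_l$ be the component of $f$ on spherical harmonics of degree $l$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, which has dimension of order $k^{d-1}$.

The RKHSs of the two-layer random feature kernel and of the two-layer NTK consist of sums of an even and a linear function. Up to constants, their norms are
$$\|f\|_{\rm RF}^2=\sum_l(1+l)^{d+2}\|f_l\|^2,\qquad \|f\|_{\rm NTK}^2=\sum_l(1+l)^{d}\|f_l\|^2$$
(Bach, 2017a; Bietti and Mairal, 2019).

We use two random targets, both independent of the network.

- $g_k$ is a standard Gaussian element of $\mathcal P_k$, rescaled so that $\mathbb E\|g_k\|^2=1$.
- $f^{(\nu)}$, for $\nu>0$, is a centered Gaussian process whose covariance is a dot-product kernel with eigenvalues $\mu_l\asymp l^{-d-2\nu+1}$ as $l\to\infty$.

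By Bietti and Bach (2021), deep NTKs and the Laplace kernel have $\nu=1/2$. Deep random feature kernels have $\nu=3/2$.

## 3 Main Result and Applications to Depth Separation

### 3.1 Statement of the main theorem

Let $\alpha=1/9$ if $d=3$, $\alpha=1/5$ if $d=4$, and $\alpha=1/4$ if $d\ge5$.

**Theorem 1 (Almost all polynomials).** *Let $d\ge3$ and $\varepsilon>0$. For all $m,k\ge1$,*
$$\mathbb E\operatorname{dist}(g_k,\mathcal T_m)^2\le C(d,\varepsilon)\,m^{\varepsilon}\Big(\frac{k^{d-1}}{m^2}\Big)^{\alpha}.$$

Thus width $k^{(d-1)/2+\varepsilon}$ suffices for a vanishing error. For an individual target, the next result shows that width $k^{d/2+\varepsilon}$ suffices.

**Theorem 2 (Every polynomial).** *Let $d\ge3$ and $\varepsilon>0$. For all $m,k\ge1$ and $f\in\mathcal P_k$,*
$$\mathbb E\operatorname{dist}(f,\mathcal T_m)^2\le C(d,\varepsilon)\,m^{\varepsilon}\Big(\frac km+\frac{k^{d}}{m^2}\Big)\|f\|^2 .$$

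The proofs are in Appendix B. For Theorem 1, we multiply two Monte Carlo kernels, one built from the gates and one from the first layer. The product has range in $\mathcal T_m$, but its fluctuations are much larger than its mean. The key observation is that the large fluctuations have low rank. Each is either a polynomial of lower degree, or a slowly varying modulation along one of the $2m$ singular hypersurfaces.

### 3.2 Consequences for ReLU kernels

**Corollary 3 (Gaussian targets).** *If $d\ge3$ and $2\nu\le\alpha(d-1)$, then*
$$\mathbb E\operatorname{dist}(f^{(\nu)},\mathcal T_m)^2=m^{-4\nu/(d-1)+o(1)}.$$

This covers the deep NTK and Laplace covariances for $d\ge5$. For $d\ge13$ it also covers a random infinitely wide deep ReLU network as the target.

**Corollary 4 (The shallow RKHS).** *If $d\ge3$, then*
$$\sup_{\|f\|_{\rm NTK}\le1}\mathbb E\operatorname{dist}(f,\mathcal T_m)^2\le m^{-\frac d{d-1}-\frac{3(d-2)}{d(d-1)}+o(1)},$$
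*where $f$ ranges over the RKHS of the two-layer NTK.*

### 3.3 Limits on the benefit of depth

The following bounds adapt the pseudo-dimension method of Maiorov and Ratsaby (1999) to our targets.

**Proposition 5 (Lower bounds).** *Let $\mathcal N\subset L^2(\tau)$ be closed under scalar multiplication and have pseudo-dimension at most $P\ge1$. It may be random, if independent of the target. There is $c>0$, depending only on $d$ and on the covariance in (b), such that:*

*(a) $\mathbb E\operatorname{dist}(g_k,\mathcal N)^2\ge1/4$ if $P\le ck^{d-1}$;*

*(b) $\mathbb E\operatorname{dist}(f^{(\nu)},\mathcal N)^2\ge cP^{-2\nu/(d-1)}$;*

*(c) $\sup_{\|f\|_{\rm NTK}\le1}\mathbb E\operatorname{dist}(f,\mathcal N)^2\ge cP^{-d/(d-1)}$.*

*The class $\mathcal N_m$ satisfies the assumptions with $P=O(m\log m)$.*

A network of any depth with $O(m)$ neurons has $O(m^2)$ weights, so its tangent space has $P=O(m^2)$. ReLU networks of fixed depth with $O(m)$ neurons and free weights have $P=O(m^2\log m)$ (Bartlett et al., 2019). Up to subpolynomial factors, we obtain the following picture.

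| | Two layers, free weights (lower bound) | Three layers, linearized (upper bound) | Any depth linearized, or fixed depth with free weights (lower bound) |
|---|---|---|---|
| Neurons needed for $g_k$ | $k^{d-1}$ | $k^{(d-1)/2}$ | $k^{(d-1)/2}$ |
| Squared error for $f^{(1/2)}$, $d\ge5$ | $m^{-1/(d-1)}$ | $m^{-2/(d-1)}$ | $m^{-2/(d-1)}$ |
| Squared error on the NTK ball, $d=3$ | $m^{-3/2}$ | $m^{-2}$ | $m^{-3}$ |

The assumption $d\ge3$ is necessary. For $d=2$ we have $\mathbb E\dim\mathcal T_m=O(m)$ (Appendix C.4).

## 4 Discussion

Deep and shallow ReLU networks converge to the same function space, but they need very different numbers of neurons to approximate it. The largest possible saving is quadratic, and three random layers attain it. The saving is in neurons and not in parameters, so it is consistent with the statements of Bietti and Bach.

Our exponents are sharp for random targets. For the worst polynomial of degree $k$, we only locate the required width between $k^{(d-1)/2}$ and $k^{d/2}$, and we do not claim that Corollary 4 is sharp. The upper bounds are proved for three layers. They concern approximation by the linearized model, and do not address training time or sample complexity.

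## A Background on Spherical Harmonics

**Conventions.** Put $n=d-1$, fix a small $\eta>0$, and take $m$ large. The symbol $\lesssim$ hides constants that do not depend on $m$, on the scale parameters, or on the target. The symbol $\lessapprox$ also hides a factor $m^{C\eta}$ with $C=C(d)$. A quantity is *negligible* if it is $O(m^{-B})$ for every $B$.

We write $\theta=\theta(x,y)$ for the angle between $x$ and $y$. Under $\tau$ its density is proportional to $\sin^{n-1}\theta$. Kernels are identified with their integral operators, and $\Pi_u$ is the orthogonal projection onto $\mathcal P_u$.

**Localized kernels.** Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $u\ge1$, let $V_uf=\sum_l\zeta(l/\lfloor u\rfloor)f_l$. This operator fixes $\mathcal P_u$ and maps into $\mathcal P_{2u}$. For every $B$, its kernel satisfies $|V_u(x,y)|\lesssim u^n(1+u\theta)^{-B}$ (Dai and Xu, 2013, Section 2.6).

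Consequently, if $g$ is $\Lambda$-Lipschitz, then for every $B$,
$$|(I-V_u)\mathbf 1\{g>0\}(x)|\lesssim\Big(1+\frac{u|g(x)|}{\Lambda}\Big)^{-B},\qquad |(I-V_u)\sigma_w(x)|\lesssim\frac{|w|}u\Big(1+\frac{u|w^\top x|}{|w|}\Big)^{-B}.\tag{1}$$
For the first bound, the indicator is constant within distance $|g(x)|/\Lambda$ of $x$. For the second, $\sigma_w(y)$ differs from the linear function $\mathbf 1\{w^\top x>0\}w^\top y$ by at most $|w|\theta$, and only where $\theta\ge|w^\top x|/|w|$.

**Bernstein's inequality.** Along a great circle, $p\in\mathcal P_u$ is a trigonometric polynomial of degree at most $u$. Its $j$-th derivative is therefore bounded by $u^j\|p\|_\infty$. We use two consequences.

- The Legendre polynomials, normalized by $P_l(1)=1$, satisfy $P_l(\cos\theta)\ge1-l^2\theta^2/2$.
- Within distance $h$ of a point, $p$ differs from its Taylor polynomial of degree $j-1$ in normal coordinates by at most $(uh)^j\|p\|_\infty$.

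**ReLU features.** We use the following facts from Bach (2017a). Every $p$ in the random feature RKHS equals $\int c(\omega)\sigma_\omega\,d\tau(\omega)$, with $c$ linear in $p$ and $\|c\|\lesssim\|p\|_{\rm RF}$. Conversely, $\|\mathbb E[c(w)\sigma_w]\|^2_{\rm RF}\lesssim\mathbb E\,c(w)^2$ for Gaussian $w$. For a unit vector $\omega$ we have $\|(\sigma_\omega)_l\|^2\lesssim(1+l)^{-4}$, so
$$\|V_u\sigma_\omega\|_{\rm RF}^2\lesssim u^n,\qquad\|(I-\Pi_u)\sigma_\omega\|^2\lesssim u^{-3}.\tag{2}$$

## B Proof of Theorems 1 and 2

We first control the geometry of the first layer and construct the two Monte Carlo kernels. We then prove Theorem 2, which also settles Theorem 1 at low degrees, and finish with the low-rank decomposition.

Both theorems are trivial if $k^n>m^2$, so assume $k^n\le m^2$. In particular $k\le m$. Since $\operatorname{dist}(f,\mathcal T_m)\le\|f\|$, events of negligible probability may be discarded.

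**Geometry of the first layer.** Let $\kappa_1(x^\top y)=2\mathbb E[\sigma_w(x)\sigma_w(y)]$ be the arc-cosine kernel. It is convex, with $\kappa_1(-1)=0$ and $\kappa_1(1)=\kappa_1'(1)=1$. Hence $1-\kappa_1(x^\top y)\asymp\theta^2$. Define
$$G_i(x)=\frac{\xi_i^\top\varphi(x)}{|\varphi(x)|},\qquad \hat\rho(x,y)=\frac{\varphi(x)^\top\varphi(y)}{|\varphi(x)||\varphi(y)|}\in[0,1],\qquad\Delta=m^{-1/2+\eta}.$$
Given the first layer, the $G_i$ are independent Gaussian fields with unit variance and correlation $\hat\rho$. We write $\mathbb E_\xi$ for this conditional expectation.

**Lemma 6.** *There is an event $\Omega$, determined by the first layer and with negligible complement, on which $\max_j|w_j|\le\log m$ and, for all $x,y$,*
$$|\varphi(x)|=1+O(\Delta),\qquad1-\hat\rho(x,y)=(1+O(\Delta))(1-\kappa_1(x^\top y)).\tag{3}$$
*Given a first layer in $\Omega$, except with negligible probability, every $\xi_i^\top\varphi$ is $m^\eta$-Lipschitz and some gate is identically $1$.*

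*Proof.* Consider the following functions of $w$, indexed by $x\ne y$:
$$\sigma_w(x),\qquad\sigma_w(x)^2,\qquad\frac{(\sigma_w(x)-\sigma_w(y))^2}{|x-y|^2},\qquad\frac{\sigma_w(x)^2-\sigma_w(y)^2}{|x-y|}.$$
They are bounded by $1+2|w|^2$. They form a semialgebraic family of fixed complexity, so their pseudo-dimension is $O(1)$. Truncate at $|w|\le\log m$ and apply the Vapnik–Chervonenkis inequality. Outside a negligible event, all their empirical means are within $\Delta$ of their expectations. This gives $|\varphi(x)|=1+O(\Delta)$ and
$$|\varphi(x)-\varphi(y)|^2=2(1-\kappa_1(x^\top y))+O(\Delta\theta^2),\qquad|\varphi(x)|-|\varphi(y)|=O(\Delta\theta).$$
Now (3) follows from the identity
$$2|\varphi(x)||\varphi(y)|(1-\hat\rho)=|\varphi(x)-\varphi(y)|^2-(|\varphi(x)|-|\varphi(y)|)^2.$$

The gradient of $\xi_i^\top\varphi$ on $\mathbb R^d$ takes $O(m^d)$ values. Each is a centered Gaussian vector with mean square at most $2\log^2m$. A union bound gives the Lipschitz claim.

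On $\Omega$, the map $\varphi$ is bounded and $O(1)$-Lipschitz. By Dudley's bound, $\sup_x|\xi^\top\varphi(x)|\le C$ with probability at least $1/2$. The unit vector $e=(1,\dots,1)/\sqrt m$ satisfies $e^\top\varphi(x)=\pi^{-1/2}+O(\Delta)\ge1/2$. Translating the preceding set of vectors $\xi$ by $3Ce$ gives a set of Gaussian measure at least $c>0$ on which $\xi^\top\varphi>0$ everywhere. All $m$ gates miss this set with probability at most $(1-c)^m$. ∎

**Two Monte Carlo kernels.** As in ridgelet analysis (Candès, 1999; Sonoda and Murata, 2017), we pair each activation with a derivative of the standard Gaussian density $\gamma$. For $2\le a\le t$, define $\psi$ and $\chi$ by
$$\psi(z)\gamma(z)=-t^{n+1}\frac{\gamma^{(2n+1)}(tz)}{\gamma^{(2n)}(0)},\qquad\chi(z)\gamma(z)=a^2\frac{\gamma^{(2n+2)}(az)}{\gamma^{(2n)}(0)}.$$
Then $|\psi(z)|\lesssim t^{n+1}e^{-t^2z^2/4}$ and $|\chi(z)|\lesssim a^2e^{-a^2z^2/4}$. For a standard Gaussian $Z$, it follows that $\mathbb E\psi(Z)^2\lesssim t^{2n+1}$ and $\mathbb E\chi(Z)^2\lesssim a^3$.

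Let $Z,Z'$ be standard Gaussians with correlation $\rho$, and put $h_t(\rho)=(1+(t^2-1)(1-\rho^2))^{-n-1/2}$. Then
$$\mathbb E[\mathbf 1\{Z>0\}\psi(Z')]=t^n\rho^{2n+1}h_t(\rho),\qquad\mathbb E[\sigma(Z)\chi(Z')]=\rho^{2n+2}h_a(\rho).\tag{4}$$
To see this, put $s=\sqrt{1-\rho^2}$. The function $z\mapsto\mathbb P(Z>0\mid Z'=z)$ has derivative $(\rho/s)\gamma(\rho z/s)$. The function $z\mapsto\mathbb E[\sigma(Z)\mid Z'=z]$ has second derivative $(\rho^2/s)\gamma(\rho z/s)$. Integrate by parts once and twice respectively, and use the convolution identity
$$\int\gamma^{(2n)}(z)\,r^{-1}\gamma(z/r)\,dz=\gamma^{(2n)}(0)(1+r^2)^{-n-1/2}.$$
The cases $\rho\in\{0,\pm1\}$ follow by continuity.

Now set
$$Q(x,y)=\frac1m\sum_iH_i(x)\psi(G_i(y)),\qquad A(x,y)=\frac1m\sum_j\sigma_{w_j}(x)\chi(w_j^\top y).$$
The means $\bar Q=\mathbb E_\xi Q$ and $\bar A=\mathbb EA$ are given by (4), with $\rho=\hat\rho(x,y)$ and $\rho=x^\top y$ respectively. Let $Q_*$ be the first expression in (4) with $\rho=\kappa_1(x^\top y)$. Put
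$$\tilde Q=Q-\bar Q,\qquad\tilde A=A-\bar A,\qquad e_t=t^n(1+t\theta)^{-2n-1}.$$
**All products of kernels below are pointwise.** Direct integration gives
$$\int e_t\,d\tau\lesssim1,\quad\int e_t^2\,d\tau\lesssim t^n,\quad\int e_t\theta^2\,d\tau\lesssim t^{-2},\quad\int\bar A^2\,d\tau\lesssim a^{-n},\quad\int\frac{\bar A^2}{\sin\theta}\,d\tau\lesssim a^{1-n}.\tag{5}$$

**Lemma 7.** *(a) On $\Omega$,*
$$0\le\bar Q\lesssim e_t,\qquad|\bar Q-Q_*|\lesssim\Delta e_t,\qquad|\mathbb E_\xi[\psi(G_1(x))\psi(G_1(y))]|\lesssim t^{n+1}e_t.$$
*(b) Let $t=C_0k$ with $C_0=C_0(d)$ large. The dot-product kernel $R_*=Q_*\bar A$ has eigenvalues at least $c(d)>0$ on $\mathcal P_k$.*

*Proof.* (a) By (3), $\hat\rho=\kappa_1+O(\Delta)$ and $s^2:=1-\hat\rho^2=(1+O(\Delta))(1-\kappa_1^2)\asymp\theta^2$. This gives the first two bounds. The expectation in the third equals
$$\int\psi(z)\Big[\int\psi(z')\gamma(z')\,s^{-1}\gamma\big((z-\hat\rho z')/s\big)\,dz'\Big]dz.$$
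After $2n+1$ integrations by parts, the bracket is $O(t^{n+1}(ts)^{-2n-2})$. Also $\int|\psi|\lesssim t^n$. This proves the bound when $ts\ge1$. When $ts<1$, use $\mathbb E\psi(Z)^2\lesssim t^{2n+1}$.

(b) We have $0\le R_*\lesssim e_t$, and $R_*\gtrsim t^n$ for $\theta\le1/t$. By the Funk–Hecke formula, Bernstein's inequality and (5), the eigenvalue at degree $l$ is
$$\int R_*P_l(\cos\theta)\,d\tau\ge c-Cl^2/t^2.\qquad∎$$

From now on $t=C_0k$, and $R_*^{-1}$ denotes the inverse of $R_*$ on $\mathcal P_k$.

**Individual targets.** For Theorem 2 we replace $A$ by a kernel with less noise, obtained by repeatedly sampling the residual as in Krieg (2019). Put $K=m^{(1-\eta)/n}$.

**Lemma 8.** *Fix $\lfloor m/2\rfloor$ first-layer neurons. There is a linear map $J$, depending only on them, from smooth functions in the random feature RKHS to the span of their features, with the following property. For all $x$ and all $u\ge K$, the residual $e=p-Jp$ satisfies*
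$$\mathbb E\,e(x)^2\lesssim\frac{\|p\|_{\rm RF}^2}{mK^2},\qquad\mathbb E\|e\|^2\lesssim\frac{\|p\|_{\rm RF}^2}{mK^3},\qquad\mathbb E\|(I-\Pi_u)e\|^2\lesssim\frac{\|p\|_{\rm RF}^2}{mu^3}.$$

*Proof.* Split the neurons into $\lceil5/\eta\rceil$ groups, each of size $\gtrsim m$. Write $p=\int c(\omega)\sigma_\omega\,d\tau(\omega)$. Let $\hat p$ be the average of $c(\omega_j)\sigma_{\omega_j}$ over the first group, where $\omega_j=w_j/|w_j|$. Then
$$p=\hat p+e'+p',\qquad e'=(I-V_K)(p-\hat p),\qquad p'=V_K(p-\hat p).$$
Both $e'$ and $p'$ are centered averages of independent terms. Bound their variances using (1) and (2). This shows that $e'$ satisfies the three stated inequalities, and that
$$\mathbb E\|p'\|_{\rm RF}^2\lesssim(K^n/m)\|p\|_{\rm RF}^2=m^{-\eta}\|p\|_{\rm RF}^2.$$

Repeat the construction on $p'$ with the next group, and so on. Let $Jp$ be the sum of the resulting averages. The last remainder has expected squared RF norm $O(m^{-5}\|p\|^2_{\rm RF})$. It also satisfies the three inequalities, because $\|q\|_\infty\lesssim\|q\|_{\rm RF}$ and $\|(I-\Pi_u)q\|^2\le u^{-3}\|q\|_{\rm RF}^2$. ∎

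*Proof of Theorem 2.* Take $a=\min(t,K)$ and $A'(\cdot,y)=J\bar A(\cdot,y)$. Since $\|\bar A(\cdot,y)\|_{\rm RF}^2\lesssim\mathbb E\chi(Z)^2\lesssim a^3$, Lemma 8 and (5) give
$$\mathbb E|(A'-\bar A)(x,y)|^2\lesssim a/m,\qquad\mathbb E\|A'(\cdot,y)\|^2\lesssim a^{-n}+1/m\lesssim a^{-n}.$$
Let $g=R_*^{-1}f$, so that $\|g\|\lesssim\|f\|$. The function $(QA')g$ lies in $\mathcal T_m$, and
$$(QA')g-f=[(\bar Q-Q_*)\bar A]g+[\bar Q(A'-\bar A)]g+[\tilde QA']g.$$
We bound the three terms on $\Omega$ using Lemma 7(a).

The first has norm $O(\Delta\|g\|)$ by Schur's test.

By Cauchy–Schwarz, the square of the second at $x$ is $\lesssim\int e_t|A'-\bar A|^2g(y)^2\,d\tau(y)$. Its expected squared norm on $\Omega$ is thus $\lesssim(a/m)\|g\|^2$.

Given the first layer, the third is a centered average over the gates. Using $|H_1|\le1$ and then Schur's test,
$$\mathbb E_\xi\|[\tilde QA']g\|^2\le\frac1m\,\mathbb E_\xi\Big\|\int A'(\cdot,y)\psi(G_1(y))g(y)\,d\tau(y)\Big\|^2\lesssim\frac{t^{n+1}}m\int\|A'(\cdot,y)\|^2g(y)^2\,d\tau(y).$$

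Altogether,
$$\mathbb E[\mathbf 1_\Omega\operatorname{dist}(f,\mathcal T_m)^2]\lesssim\Big(\Delta^2+\frac am+\frac{t^{n+1}}{ma^n}\Big)\|f\|^2\lessapprox\Big(\frac km+\frac{k^d}{m^2}\Big)\|f\|^2.\tag{6}$$
Choosing $\eta$ small proves the theorem. ∎

The event $\Omega$ entered only through deterministic bounds. Hence (6) also holds conditionally on the first-layer neurons not used by $J$, with $f$ allowed to depend on those neurons.

**Low-rank decomposition.** For a kernel $X$, let $X_{\le u}$ be the result of applying $V_u$ in the variable $x$, and let $X_{>u}=X-X_{\le u}$. Take scales
$$1\le b\le a\le r\le k,\qquad a\ge2.$$
Expanding $QA=Q\bar A+Q_{>r}\tilde A+Q_{\le r}\tilde A$ gives the exact identity
$$QA=R_*+E+L_1+L_2+L_3,\tag{7}$$
where
$$E=(\bar Q-Q_*)\bar A+\tilde Q_{>r}\bar A+Q_{>r}\tilde A_{>b}+(Q_{>b}-Q_{>r})\tilde A_{>r},$$
$$L_1=\tilde Q_{\le r}\bar A+Q_{\le r}\tilde A_{\le r}-Q_{\le b}\bar A_{>r},\qquad L_2=Q_{>r}\tilde A_{\le b},\qquad L_3=Q_{\le b}A_{>r}.$$

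**Lemma 9 (The small part).**
$$\frac{\mathbb E[\mathbf 1_\Omega\|E\|_{\rm HS}^2]}{k^n}\lessapprox\frac1m+\frac kr\,\frac{k^n}{ma^{n-1}}+\Big(\frac ab\Big)^3\Big(\frac bm+\frac kr\,\frac{k^n}{m^2}\Big).$$

*Proof.* On $\Omega$, the conditional density of $G_1(x)$ given $G_1(y)$ is $O(1/\sin\theta)$ by (3). The same bound holds for the density of $w^\top x$ given $w^\top y$.

Apply (1), replacing the Lipschitz constant and $|w|$ by $m^\eta$ at negligible cost. Integrate against these conditional densities, and use the second moments of $\psi$ and $\chi$. For $1\le u\le k$, this yields
$$\mathbb E_\xi|\tilde Q_{>u}(x,y)|^2\lessapprox\frac{t^{2n+1}}{mu\sin\theta}\quad\text{on }\Omega,\qquad\mathbb E|\tilde A_{>u}(x,y)|^2\lessapprox\frac{a^3}{mu^3}\min\Big(u,\frac1{\sin\theta}\Big).\tag{8}$$
By Lemma 7(a), (5) and (8), the first two terms of $E$ contribute $\lessapprox t^n/m+t^{2n+1}/(mra^{n-1})$.

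The remaining terms have the form $Q_{>u}\tilde A_{>v}$, with $(u,v)\in\{(r,b),(b,r),(r,r)\}$. On $\Omega$,
$$\mathbb E_\xi|Q_{>u}|^2=|\bar Q_{>u}|^2+\mathbb E_\xi|\tilde Q_{>u}|^2.$$
Here $|\bar Q_{>u}|\lesssim e_t+|V_u|*e_t$, where $*$ is spherical convolution. By Young's inequality, the square of this envelope has integral $O(t^n)$.

These bounds are deterministic. We may therefore drop $\mathbf 1_\Omega$ and average $|\tilde A_{>v}|^2$ over the first layer, although the gates depend on that layer. We obtain
$$\mathbb E[\mathbf 1_\Omega\|Q_{>u}\tilde A_{>v}\|_{\rm HS}^2]\lessapprox\frac{t^na^3}{mv^2}+\frac{t^{2n+1}a^3}{m^2uv^3}\int\frac{\min(v,1/\sin\theta)}{\sin\theta}\,d\tau.$$
Since $n\ge2$, the integral is $O(\log m)$. Finally, $v\ge b$ and $uv^3\ge rb^3$ in all three cases. ∎

**Lemma 10 (The low-rank part).** *Let $\Omega'\subset\Omega$ be the event on which all conclusions of Lemma 6 hold. On $\Omega'$, the kernel $L_1+L_2+L_3$ is uniformly within $O(1/m)$ of a kernel $L$ satisfying*
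$$\mathbb E[\mathbf 1_{\Omega'}\operatorname{rank}L]\lessapprox r^n+mb^{n-1}.$$

*Proof.* On $\Omega'$, every factor appearing in $L_1,L_2,L_3$ is uniformly $O(m^3)$.

As a function of $\theta$, the kernel $\bar A$ is even, periodic, and bounded and analytic in the strip $|\operatorname{Im}\theta|\le1/(2a)$. Truncating its Fourier series shows that it is negligibly close to a polynomial in $x^\top y$ of degree at most $am^\eta$. So, up to a negligible error, $L_1$ has range in $\mathcal P_{O(rm^\eta)}$. This space has dimension $\lessapprox r^n$.

For $L_2$ and $L_3$, fix a partition of the sphere into $O((bm^\eta)^n)$ cells of diameter at most $1/(bm^\eta)$. Choose a point $z_C$ in each cell $C$. Call $C$ *active* for gate $i$ if $|G_i(z_C)|\le m^{2\eta}/b$. Call it active for first-layer neuron $j$ if $|w_j^\top z_C|\le m^{2\eta}/b$. Each of these events has probability at most $m^{2\eta}/b$. The expected number of active pairs is therefore $\lessapprox mb^{n-1}$.

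For each $y$, we can write
$$L_2(\cdot,y)=\sum_i\big((I-V_r)H_i\big)\,p_{i,y},\qquad L_3(\cdot,y)=\sum_j\big((I-V_r)\sigma_{w_j}\big)\,p'_{j,y},$$
where $p_{i,y},p'_{j,y}\in\mathcal P_{2b}$ are uniformly $O(m^6)$.

On a cell that is inactive for gate $i$, the Lipschitz bound gives $|\xi_i^\top\varphi|\gtrsim m^{2\eta}/b$. Since $r\ge b$, (1) shows that $(I-V_r)H_i$ is negligible there. The same argument applies to $(I-V_r)\sigma_{w_j}$. Discard these pieces.

On each active cell, replace the polynomial by its Taylor polynomial of degree $\lceil10/\eta\rceil$ at $z_C$. By Bernstein's inequality, the total error is $O(1/m)$. Each active pair now contributes $O(1)$ dimensions to the range, and these dimensions do not depend on $y$. ∎

**Final theorem.** We now combine the two lemmas.

*Proof of Theorem 1.* On $\Omega'$, (7) reads $QA=R_*+L+E'$, where $\|E'-E\|_{\rm HS}\lesssim1/m$. Choose an orthonormal basis $(p_\ell)$ of $\mathcal P_k$ in which all but at most $\operatorname{rank}L$ vectors satisfy $L(R_*^{-1}p_\ell)=0$. For each such vector,
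$$p_\ell+E'(R_*^{-1}p_\ell)=(QA)(R_*^{-1}p_\ell)\in\mathcal T_m.$$
Every other basis vector is at distance at most $1$ from $\mathcal T_m$. By Lemma 7(b),
$$\sum_\ell\operatorname{dist}(p_\ell,\mathcal T_m)^2\le\operatorname{rank}L+C\|E'\|_{\rm HS}^2.$$
The left side does not depend on the basis. It equals $\dim\mathcal P_k$ times the mean of $\operatorname{dist}(g_k,\mathcal T_m)^2$ over $g_k$. With $\lambda=k^n/m^2$, Lemmas 9 and 10 give
$$\mathbb E\operatorname{dist}(g_k,\mathcal T_m)^2\lessapprox\Big(\frac rk\Big)^n+\frac{mb^{n-1}}{k^n}+\frac kr\,\frac{k^n}{ma^{n-1}}+\frac1m+\Big(\frac ab\Big)^3\Big(\frac bm+\frac kr\lambda\Big).\tag{9}$$

Put $\delta=\lambda^\alpha$. We may assume that $\delta$ is below a small constant, since the theorem is otherwise trivial. As $n\ge2$ and $\alpha\le1/4$, we have $k/m\le\lambda^{1/2}\le\delta^2$. If $k\lambda\le\delta$, Theorem 2 already gives the result. Otherwise choose
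$$r=\delta^{1/n}k,\qquad b^{n-1}=\delta\,\frac{k^n}m,\qquad a^{n-1}=\delta^{-1-1/n}\,\frac{k^n}m.$$
These scales are admissible, because
$$b^{n-1}\ge\delta k\lambda^{1/2}>\delta^2\lambda^{-1/2}\ge1,\qquad\frac ab=\delta^{-\frac{2n+1}{n(n-1)}}\ge2,\qquad\Big(\frac ar\Big)^{n-1}=\frac{k}{\delta^2m}\le1.$$

The first three terms of (9) equal $\delta$, and $1/m\le\delta$. Since $b/m\le b^{n-1}/m\le\lambda$, the last term is at most
$$2\lambda\,\delta^{-\frac{7n+2}{n(n-1)}}.$$
The number $1+\frac{7n+2}{n(n-1)}$ equals $9$ for $n=2$, equals $29/6$ for $n=3$, and is at most $7/2$ for $n\ge4$. In each case it is at most $1/\alpha$, so the last term is at most $2\delta$. Choosing $\eta$ small completes the proof. ∎

## C Other Proofs

### C.1 Proof of Corollary 3

Let $k_*=m^{2/n}$. For dyadic $k$, the covariance of $f^{(\nu)}$ on degrees in $(k/2,k]$ is at most $Ck^{-2\nu}$ times the covariance of $g_k$. We include degree $0$ in the block $k=1$. The blocks are independent and centered, so their expected squared distances to $\mathcal T_m$ add. By Theorem 1,
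$$\mathbb E\operatorname{dist}(f^{(\nu)},\mathcal T_m)^2\lessapprox\sum_{k\text{ dyadic}}k^{-2\nu}\min\big(1,(k/k_*)^{n\alpha}\big)\lessapprox k_*^{-2\nu},$$
since $2\nu\le n\alpha$. The matching lower bound is Proposition 5(b) with $P=O(m^2)$. ∎

### C.2 Proof of Corollary 4

Let $\|f\|_{\rm NTK}\le1$, so that $\|\Pi_Kf\|_{\rm RF}^2\lesssim K^2$. Apply Lemma 8 with one half of the first layer, and put $h=f-J\Pi_Kf$. On $\Omega'$ some gate is identically $1$, so $J\Pi_Kf\in\mathcal T_m$. It remains to approximate $h$.

Since $d\ge3$ and $K^2/m\le K^{3-d}$, Lemma 8 gives
$$\mathbb E\|h\|^2\lesssim K^{-d},\qquad\mathbb E\|(I-\Pi_u)h\|^2\lesssim K^{3-d}u^{-3}\quad(u\ge K).$$
Let $u_*=m^{2/d}$. Split $h$ into $\Pi_Kh$, the $O(\log m)$ blocks $(\Pi_{2u}-\Pi_u)h$ with $u=2^jK\le u_*$, and a tail. The tail has expected squared norm $\lesssim K^{3-d}u_*^{-3}$.

Apply the conditional form of (6) to $\Pi_Kh$ and to each block, using the other half of the first layer. At scale $u$, the expected squared error is
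$$\lessapprox K^{3-d}u^{-3}\Big(\frac um+\frac{u^d}{m^2}\Big)\lessapprox m^{-2}+K^{3-d}u_*^{-3}.$$
Finally, $K^{3-d}u_*^{-3}\lessapprox m^{-\beta}$, where
$$\beta=\frac{d-3}{d-1}+\frac6d=\frac d{d-1}+\frac{3(d-2)}{d(d-1)}\le2.\qquad∎$$

### C.3 Proof of Proposition 5

Let $\mathcal E$ be a sum of full spaces of spherical harmonics, of total dimension $D$. Let $g$ be its standard Gaussian element, rescaled so that $\mathbb E\|g\|^2=1$. By rotation invariance, each $g(x)$ is a standard Gaussian. We claim that
$$\mathbb E\operatorname{dist}(g,\mathcal N)^2\ge1/4\tag{10}$$
for every fixed class $\mathcal N$ of pseudo-dimension at most $P$, provided that $D\ge C_1P$.

Write $[h]$ for $h$ clipped to $[-1,1]$. Since $\|g-h\|\ge\|[g]-[h]\|$,
$$\|g\|\operatorname{dist}(g,\mathcal N)\ge\langle g,[g]\rangle-\sup_{h\in\mathcal N}\langle g,[h]\rangle.$$
The first term on the right has mean $\mathbb P(|Z|\le1)>2/3$. Clipping does not increase the pseudo-dimension, so the clipped class has a $1/12$-net in $L^2(\tau)$ of size $e^{CP}$ (Haussler, 1995). Each $\langle g,[h]\rangle$ is Gaussian with variance at most $1/D$. The supremum therefore has mean at most $1/12+\sqrt{2CP/D}\le1/6$. Cauchy–Schwarz gives (10).

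(a) Take $\mathcal E=\mathcal P_k$.

(b) Take the degrees in $[k,2k]$, with $k$ a large multiple of $P^{1/n}$. Let $\mu$ be the least eigenvalue on these degrees. In law, $f^{(\nu)}$ is $\sqrt{\mu D}\,g$ plus an independent Gaussian remainder. Condition on the remainder. Translating and rescaling a class preserves its pseudo-dimension, so (10) gives the lower bound $\mu D/4\gtrsim k^{-2\nu}$.

(c) Take the even degrees up to the same $k$. Then $\mathbb E\|g\|_{\rm NTK}^2\lesssim k^d$. As $\mathcal N$ is closed under scaling, (10) shows that the supremum in (c) is $\gtrsim k^{-d}$.

Finally, suppose that $\mathcal N_m$ pseudo-shatters $P$ points. The $m$ half-spaces induce at most $(CP)^{(d+1)m}$ patterns on these points. For each pattern, the values are linear in $(d+1)m$ parameters, which gives at most $(CP)^{(d+1)m}$ sign patterns relative to the thresholds. Hence $2^P\le(CP)^{2(d+1)m}$, and so $P=O(m\log m)$. ∎

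### C.4 The circle

Let $d=2$. Every element of $\mathcal T_m$ is linear on each arc between consecutive zeros of the pre-activations. The first layer has $2m$ zeros. Lemma 6 also holds for $d=2$, so on $\Omega$ the curve $\varphi/|\varphi|$ has length $O(1)$. By Crofton's formula, the expected number of zeros of each $G_i$ is this length divided by $\pi$. Outside $\Omega$, the dimension of $\mathcal T_m$ is at most $O(m^2)$. Therefore $\mathbb E\dim\mathcal T_m=O(m)$. ∎
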